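# A Tight Trade-off between State Size and Competitive Ratio for Online Multidimensional Knapsack with Small Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reservation policies of Yang et al. for the online multidimensional knapsack problem (OMdKP) consult one utilization level for each of the $m$ dimensions. We determine how far this state can be compressed. An *$s$-bit policy* may compute $s$ bits from the entire history, but must judge the next item from those bits and the round number.

Let unit values lie in $[1,\theta]$. Let $\alpha_r$ be the total capacity divided by the sum of the $r$ smallest capacities, and let $\alpha=\alpha_1$. Suppose that no item takes more than a $1/(24\log(2\theta\alpha))$ fraction of any dimension, and that $s\ge 50\log(m\log(2\theta\alpha))$. We prove that, for every capacity vector, the best competitive ratio of an $s$-bit policy is

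$$\Theta\Big(\max_{1\le r\le m}\ \lceil r/s\rceil\,\log(2\theta\alpha_r)\Big).$$

The upper bound is attained by deterministic posted prices. The lower bound allows randomization, arbitrary admission rules and a free capacity check, so it covers every algorithm with $s$ bits of memory. A randomized variant of our policy attains the bound with $O(s\log\log(4m))$ bits of memory. For equal capacities and unit densities, the optimal ratio is $\Theta(m/s+\log m)$.

## 1 INTRODUCTION

In OMdKP, items with a value and an $m$-dimensional weight arrive one at a time, and each must be admitted or declined at once. The dimensions may be the links of a network or the resources of a data center, so $m$ can be very large.

For small items, Yang et al. [1] gave a linear reservation policy (LinRP) with competitive ratio $O(\sqrt{\theta\alpha})$ and an exponential one (ExpRP) with ratio $O(\log(\theta\alpha))$. They also showed that the second ratio has the optimal order.

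Both policies work in two steps. They round the utilizations to a vector of $m$ levels, and then compare the value of the item with a cost computed from that vector. For ExpRP the vector takes about $m\log\log(2\theta\alpha)$ bits, and it must be available wherever admission decisions are made. Since the order of the competitive ratio is settled, we ask how much of this state is necessary.

One might hope that very little is needed. Only a few dimensions may be scarce at any time, and randomized sketches can locate the large coordinates of a vector in little space. A policy also need not protect feasibility, because the knapsack itself turns away items that do not fit. We show that neither observation helps beyond a constant factor: deterministic prices shared by blocks of dimensions are optimal.

**Contributions.** Write $\Psi(s)=\max_r\lceil r/s\rceil\log(2\theta\alpha_r)$ and $s_0=\log(m\log(2\theta\alpha))$.

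First, we prove that every randomized $s$-bit policy has competitive ratio $\Omega(\Psi(s+s_0))$, however small the items are (Theorem 1). The construction hides $O(s+s_0)$ dimensions and floods them with decoy items. We show that $s$ bits cannot describe a rule that separates the decoys from the useful items.

Second, we give a deterministic *layered reservation policy* with ratio $O(\Psi(s))$ (Theorem 2). It requires $s\ge50s_0$ and an item-size bound of the same order as that of ExpRP. Under these assumptions, the two bounds match up to an absolute constant for each individual capacity vector.

For equal capacities and unit densities, it follows that $\Theta(m/\log m)$ bits are necessary and sufficient for the $O(\log m)$ guarantee of ExpRP. Likewise, $\Theta(\sqrt m)$ bits are necessary and sufficient for the $O(\sqrt m)$ guarantee of LinRP.

Last, under the same assumptions, we implement a randomized version of the policy in $O(s\log\log(4m))$ bits of memory, including all counters (Theorem 3). We also extend the matching bounds to fractional admission (Theorem 4).

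## 2 THE ONLINE MULTIDIMENSIONAL KNAPSACK PROBLEM WITH BOUNDED STATE

**Problem Statement.** The knapsack has $m\ge2$ dimensions, whose capacities we scale so that $1=C_1\le\dots\le C_m$. Item $i\in[n]$ has value $v_i$ and weights $w_{i,j}\ge0$. Its *size* is $\sum_jw_{i,j}$, and its value divided by its size lies in $[1,\theta]$. The admitted items may have total weight at most $C_j$ in each dimension $j$. The objective is their total value. Admission is integral unless stated otherwise.

**Additional Notations and Assumptions.** The *normalized weights* $a_{i,j}=w_{i,j}/C_j$ are at most $\varepsilon$. The *load* of a dimension is the total normalized weight admitted in it. The capacities, $\theta$ and $\varepsilon$ are known in advance, and $\log$ has base 2. We put

$$S_r=\sum_{j\le r}C_j,\qquad C=S_m,\qquad \alpha_r=\frac{C}{S_r},\qquad \alpha=\alpha_1,\qquad \lambda=\log(2\theta\alpha),\qquad s_0=\log(m\lambda).$$

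Thus $\alpha=C\ge m$ and $\lambda,s_0\ge2$. For real $s\ge 1$, define

$$\Psi(s)=\max_{r\in[m]}\ \lceil r/s\rceil\log(2\theta\alpha_r).\tag{1}$$

If $c$ is a positive integer and $s'\le cs$, then $\Psi(s)\le c\,\Psi(s')$.

**Policies with Bounded State.** A *deterministic $s$-bit policy* fixes, for each round $i$, a list of $2^s$ *rules*. A rule is an arbitrary map from items to $\{0,1\}$. Before item $i$ is revealed, the policy selects a rule as an arbitrary function of the earlier items. The index of this rule is the *state*. The item is admitted exactly when the rule approves it and it fits.

A *randomized $s$-bit policy* is a distribution over deterministic ones. In particular, random bits are not charged to the state.

We take this way of measuring state from work on balls and bins [2, 3]. ExpRP is an $m\lceil\log\lambda\rceil$-bit policy, and first-come first-serve is a $0$-bit policy. Any algorithm that keeps $s$ bits of memory between arrivals is an $s$-bit policy, even if it has a clock and a free capacity check.

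**Competitive Framework.** The competitive ratio $\mathsf{CR}$ is the supremum of $\mathsf{OPT}/\mathbb E[\mathsf{ALG}]$ over all instances. Here $\mathsf{OPT}$ is the offline optimum and $\mathsf{ALG}$ is the policy's profit. The instance is chosen without seeing the policy's random bits. All constants in asymptotic notation are absolute.

## 3 ONLINE ALGORITHMS FOR OMDKP WITH BOUNDED STATE

### 3.1 Online Algorithms

#### 3.1.1 Warm-up: Sharing a Price

The following informal calculation motivates the design. Suppose that $b$ dimensions share a price, and that we aim for ratio $R$. Every increase in the sum of the prices should be backed by a profit of $1/R$ times that increase. If all the traffic uses just one of the $b$ dimensions, doubling the shared price consumes about a $b/R$ fraction of that dimension.

The sizes of the blocks through which a dimension passes should therefore sum to $O(R)$. At the same time, only $O(s)$ blocks may matter at any moment. We meet both requirements by using a different partition at each price scale.

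#### 3.1.2 The Layered Reservation Policy (LayerRP)

Fix an integer $k\in[m]$ and put

$$R=\Psi(k),\qquad Q=256R,\qquad P=14k+\lfloor\log m\rfloor+1,\qquad T=\lceil\lambda\rceil .$$

For $0\le c\le\lfloor\log m\rfloor$, let $G_c=\{2^c,\dots,2^{c+1}-1\}$ and $t_c=Rk/2^c$. Indices above $m$ are dummy dimensions that no item uses.

The *layers* are $t=T,T-1,\dots,-\lceil\log k\rceil$, in this order. Layer $t$ cuts each $G_c$ into intervals of equal length $b_{t,c}$, called *blocks*.

- For $t\ge1$, the number of blocks in $G_c$ is the least element of $\{1,2,4,\dots\}$ that is at least $\min\{2^c,\ k\sqrt{t/t_c},\ k\sqrt{t_c/t}\}$.
- For $t\le0$, we set $b_{t,c}=\max\{1,\,b_{t+1,c}/2\}$.

Every block in layer $t$ has *mass* $\beta_t=2\theta C\,2^{-t}/k$.

The policy marks blocks over time, and marks are permanent. A marked block spreads its mass evenly over its dimensions, which gives the prices

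$$p_j=\sum_{\text{marked blocks } I\ni j}\frac{\operatorname{mass}(I)}{|I|}.$$

The *active block* of $j\in[m]$ is the first unmarked block containing $j$, in the order of the layers. Initially no block is marked, every block has a counter equal to zero, and $\tau=T$.

---

**Algorithm 1** LayerRP, round $i$

1. **Decision.** If the policy is closed, decline. Otherwise approve item $i$ exactly when $v_i\ge\sum_jp_ja_{i,j}$. Continue only if the item is admitted.
2. **Charging.** For each $j$, add $(p_j+C_j)a_{i,j}$ to the counter of the active block of $j$.
3. **Marking.** Mark each active block whose counter is at least $1/Q$ times its mass. Call these blocks *earned*.
4. **Sweeping.** While $\tau\ge1$ and the layers $t\le\tau$ contain more than $P$ marked blocks in total, mark all blocks of layer $\tau$ and decrease $\tau$ by one.
5. **Closing.** Close the policy if $\tau=0$ or a block of the last layer is marked.

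---

Until the policy closes, every dimension has an active block. The decision in Step 1 depends on the marks but not on the counters.

### 3.2 Competitive Analysis

#### 3.2.1 Main Results

**Theorem 1.** *(Lower Bound on Competitive Ratio) For every capacity vector, every $\theta\ge1$, every $\varepsilon>0$ and every integer $s\ge0$, each randomized $s$-bit policy has $\mathsf{CR}=\Omega(\Psi(s+s_0))$.*

**Theorem 2.** *Let $\varepsilon\le1/(24\lambda)$ and $s\ge50s_0$. With $k=\min\{m,\lfloor s/50\rfloor\}$, LayerRP is a deterministic $s$-bit policy with $\mathsf{CR}=O(\Psi(s))$. Every item that it approves fits.*

**Remarks.** (1) Under the assumptions of Theorem 2, we have $\Psi(s)\le2\Psi(s+s_0)$. Hence the optimal ratio is $\Theta(\Psi(s))$, with or without randomization.

(2) The formula can be rewritten as

$$\Psi(s)=\Theta\Big(\lambda\Big(1+\frac{s^*}{s}\Big)\Big),\qquad s^*=\max_{r\in[m]}\frac{r\log(2\theta\alpha_r)}{\lambda}.$$

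Within the range of Theorem 2, the state can thus be reduced to $s^*\le m$ bits at a constant-factor cost. Below $s^*$, the ratio is inversely proportional to the number of bits.

(3) For equal capacities, $\alpha_r=m/r$ and $r\log(m/r)\le m$, so

$$\Psi(s)=\Theta\Big(\frac ms\log(2\theta)+\log(2\theta m)\Big).$$

In particular, with $\theta=1$ and polylogarithmic memory, the ratio is at least $m/\operatorname{polylog}m$. Sketches of that size cannot reproduce even the guarantee of LinRP.

#### 3.2.2 Proofs

**A proof of Theorem 1.** We use inputs made of phases $h=0,\dots,L-1$ with doubling values, as is standard for one-way trading and online knapsack [4, 5].

**Lemma 1.** *Let $u,A,Y>0$. Suppose that a random input with $L$ phases has the following properties.*

- *Each item of phase $h$ has value at most $3\cdot2^hu$.*
- *The prefix ending with phase $h$ has expected optimum at least $2^huA$.*
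- *Every deterministic $s$-bit policy admits at most $Y$ items in expectation.*

*Then every randomized $s$-bit policy has $\mathsf{CR}\ge LA/(6Y)$.*

*Proof.* Let $Y_h$ be the expected number of items that the randomized policy admits in phase $h$, so that $\sum_hY_h\le Y$. Its guarantee on each prefix gives $3\sum_{h'\le h}2^{h'}Y_{h'}\ge2^hA/\mathsf{CR}$. Divide by $2^h$ and sum over $h$ to obtain $6Y\ge LA/\mathsf{CR}$. ∎

Throughout the proof, let $\theta_h=\min\{\theta,2^h\}$ and $\rho_h=2^h/\theta_h$. Fix an integer $B\ge\max\{1/\varepsilon,\ 32\ln(4m)\}$.

*Step 1: The bound $\Omega(\lambda)$.* This is the bound of [1], and we include a short proof that covers randomization. Take $L=\lfloor\lambda\rfloor$, so that $1\le\rho_h\le\alpha$. Phase $h$ has $B$ items of value $2^h/B$. Their normalized weight is $1/B$ in dimension 1 and $(\rho_h-1)/((\alpha-1)B)$ in every other dimension.

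Each item has size $\rho_h/B$ and unit value $\theta_h$. A whole phase fits in the knapsack, while no policy admits more than $B$ items. Lemma 1 with $u=1/B$ and $A=Y=B$ gives $\mathsf{CR}\ge\lfloor\lambda\rfloor/6$.

Now fix $r\in[m]$ and set

$$L=\lfloor\log(2\theta\alpha_r)\rfloor\ge1,\qquad d=\lceil2\log(rL)\rceil+2\le4s_0,\qquad q=\lfloor r/2\rfloor .$$

By Step 1, it remains to prove

$$\mathsf{CR}=\Omega\big(rL/(s+s_0)\big).\tag{2}$$

If $d>q$, then $r\le8s_0$ and Step 1 already implies (2). So assume $d\le q$.

*Step 2: Clean patterns and decoys.* Choose disjoint sets $V_1,\dots,V_d\subseteq[q]$, each of size $M=\lfloor q/d\rfloor$, and let $V$ be their union. Then $dM\ge q/2\ge r/6$. A *pattern* is an element of $X=V_1\times\dots\times V_d$.

Let $\kappa=\lceil1024(10+s/d)\rceil$. For each $l\in[d]$, independently draw a list $H_l$ of $\kappa$ independent uniform elements of $V_l$. Write $H=(H_1,\dots,H_d)$, and call the listed dimensions *hot*.

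A *clean* pattern is uniform in $X$. A *decoy* is drawn as follows. First choose $J$ uniformly among the subsets of $[d]$ with $|J|\ge d/16$. Then, independently for each $l$, let $x_l$ be a uniform entry of $H_l$ if $l\in J$, and a uniform element of $V_l$ otherwise.

For $f:X\to[0,1]$, let $\mu(f)$ be its mean on a clean pattern and $\nu_H(f)$ its mean on a decoy. Put $\gamma=2^{-9d}$. The next lemma is the main ingredient, and is proved in Appendix A.

**Lemma 2.** *If $f:X\to[0,1]$ is fixed and $\mu(f)^2\ge4\cdot2^{-d}$, then $\Pr_H[\nu_H(f)<2\gamma]\le2^{-s-d}$.*

*Step 3: The input.* Draw $H$ once. There are $L$ phases of $BM/(4\gamma)$ rounds each, and $n$ denotes the total number of rounds. Independently given $H$, each round draws a clean pattern with probability $\gamma$ and a decoy otherwise.

Put $D=S_r-S_q$ and $C^+=C-S_q$. Then $D\ge qC_q$ and $C^+/D\ge C/S_r=\alpha_r$. Let

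$$u=\frac{D}{BM},\qquad \eta_i=\frac{2^{\,i-n-1}}{BM}.$$

If round $i$ belongs to phase $h$ and has pattern $x$, its item has normalized weights

$$a_{i,j}=\begin{cases}1/B-\eta_i,& j\in\{x_1,\dots,x_d\},\\ \eta_i,& j\in V\setminus\{x_1,\dots,x_d\},\\ \rho_hu/C^+,& j>q,\\ 0,&\text{otherwise.}\end{cases}$$

Its value is $\theta_h$ times its size.

Since $\rho_h\le\alpha_r$, the third case is at most $1/(BM)$. All normalized weights are therefore at most $1/B\le\varepsilon$. The dimensions $j>q$ contribute $\rho_hu$ to the size. Those in $V$ contribute at most

$$C_q\,(d/B+dM\eta_i)\le2dC_q/B\le2u.$$

Hence the value lies in $[2^hu,\ 3\cdot2^hu]$.

For a set of items, the *count* of $j\in V$ is the number of their patterns that contain $j$. The perturbations $\eta_i$ give two properties.

**(a)** *A set whose counts are all at most $B-1$ is feasible, and stays feasible when any one later item $i$ is added.* A dimension in the pattern of $i$ has load at most $1-\eta_i+\sum_{i'<i}\eta_{i'}<1$. Any other dimension of $V$ has load at most $1-1/B+\sum_{i'\le n}\eta_{i'}<1$. Summing the counts over $V_1$ shows that there are at most $M(B-1)+1\le BM$ items, so the dimensions $j>q$ are also respected.

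**(b)** *Once a count of the admitted set reaches $B$, no later item fits.* If this happens in round $i$, the dimension concerned has load at least $1-\sum_{i'\le i}\eta_{i'}>1-2\eta_i$. Every later item has normalized weight at least $2\eta_i$ there.

*Step 4: The optimum.* The number of clean items in a phase is binomial with mean $BM/4$. By a Chernoff bound, it is below $BM/8$ with probability at most $e^{-BM/32}\le1/4$.

Among these items, the count of a given dimension is binomial with mean $B/4$. It reaches $B$ with probability at most $e^{-B/12}\le1/(4m)$.

By (a), with probability at least $1/2$ the clean items of the phase form a feasible set of at least $BM/8$ items. We may therefore take $A=BM/16$ in Lemma 1.

*Step 5: The policy.* Fix a deterministic $s$-bit policy. In round $i$ the item is determined by its pattern. The rules of that round are thus $2^s$ functions on $X$, fixed independently of $H$.

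Let $\mu_0=1/(rL)$, so that $\mu_0^2\ge4\cdot2^{-d}$. Let $\mathcal E_i$ be the event that some rule $f$ of round $i$ has $\mu(f)\ge\mu_0$ and $\nu_H(f)<2\gamma$. Lemma 2 and a union bound give $\Pr[\mathcal E_i]\le2^{-d}\le\mu_0$. Since $(1-\gamma)\,2\gamma\ge\gamma$, every rule of the round satisfies

$$\gamma\,\mu(f)\le(1-\gamma)\,\nu_H(f)+\gamma\mu_0+\gamma\,\mathbf 1_{\mathcal E_i}.\tag{3}$$

Call a round *live* if all counts of the admitted set are at most $B-1$ when it starts. By (a) and (b), every possible item fits in a live round, and no item fits in any other round. Both liveness and the selected rule are determined by the earlier items. Condition on those items and on $H$, apply (3) if the round is live, and take expectations. This gives

$$\Pr[\text{round } i\text{ admits a clean item}]\le\Pr[\text{round } i\text{ admits a decoy}]+2\gamma\mu_0.\tag{4}$$

There are at most $\kappa d$ hot dimensions, each with final count at most $B$. Every decoy contains at least $d/16$ of them, so at most $16\kappa B$ decoys are admitted. Moreover, $2\gamma\mu_0n=BM/(2r)\le B$. Summing (4) over all rounds, the expected number of admitted items is at most $Y=33\kappa B$.

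Lemma 1 now gives

$$\mathsf{CR}\ge\frac{L\cdot dM}{3168\,\kappa d}.$$

Since $dM\ge r/6$ and $\kappa d=O(s+s_0)$, this proves (2). ∎

**A proof of Theorem 2.** We need the following facts about the layers, which are proved in Appendix B.

**Lemma 3.**

1. *There are at most $3\lambda$ layers, and each layer $t\ge1$ has at most $P$ blocks.*
2. *The lengths $b_{t,c}$ and $b_{t+1,c}$ differ by a factor of at most 2. In particular, each block meets at most two blocks of the next layer.*
3. *For every $j\in G_c\cap[m]$, we have $\sum_t\min\{b_{t,c},\,\beta_t/C_j\}\le8R$.*

*State size.* Suppose the policy is open at the start of a round. All layers $t>\tau$ are fully marked, and the other layers contain at most $P$ marked blocks. These blocks are all earned, so each was once active. Consequently, every marked or active block in a layer $t<\tau$ meets a marked block of layer $t+1$.

To encode the marks, first write $\tau$, using the value 0 for a closed policy. Next write one bit for each block of layer $\tau$. Then go through the marked blocks layer by layer, starting in layer $\tau$. For each one, write two bits saying which of the blocks that it meets in the next layer are marked. The length of this encoding is at most

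$$3P+\lceil\log(T+1)\rceil\le42k+5s_0\le s .$$

The encoding determines the rule in Step 1 of Algorithm 1. The same argument shows that at most $3P$ blocks are active.

*Feasibility.* Fix $j\in G_c\cap[m]$ and define

$$\chi_{t,j}=\frac4Q\min\{b_{t,c},\,\beta_t/C_j\}.$$

Suppose that the active block of $j$ lies in layer $t$. If $t<T$, the block of $j$ in layer $t+1$ is marked, so $p_j\ge\beta_{t+1}/b_{t+1,c}\ge\beta_t/(4b_{t,c})$. If $t=T$, then $\beta_t\le1\le C_j$. In both cases,

$$p_j+C_j\ge\frac14\max\Big\{\frac{\beta_t}{b_{t,c}},\,C_j\Big\}=\frac{\beta_t}{Q\chi_{t,j}}.\tag{5}$$

Consider the items admitted while this block is active for $j$. Before the last of them, its counter is below $\beta_t/Q$. By (5), these items add at most $\chi_{t,j}+\varepsilon$ to the load of $j$. Lemma 3 therefore bounds the total load by

$$\sum_t(\chi_{t,j}+\varepsilon)\le\frac{32R}{Q}+3\lambda\varepsilon\le\frac14.\tag{6}$$

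Thus every approved item fits. The slack in (6) will be used for Theorem 3.

*Profit.* Let $\Gamma$ be the total mass of the earned blocks at the end. An admitted item adds $\sum_jp_ja_{i,j}+\sum_jw_{i,j}\le2v_i$ to the counters, so

$$\Gamma\le2Q\cdot\mathsf{ALG}.\tag{7}$$

If any layer is swept, let $t$ be the last such layer. At that moment there are more than $P$ earned blocks of mass at least $\beta_t$, so $\Gamma\ge P\beta_t$. The swept layers have total mass at most $\sum_{t'\ge t}P\beta_{t'}\le2P\beta_t\le2\Gamma$. Hence the final prices satisfy $\sum_jp_j\le3\Gamma$.

*Case 1: The policy never closes.* Prices only increase, so every declined item has $v_i<\sum_jp_ja_{i,j}$ at the final prices. In any feasible solution, even a fractional one, the declined items therefore contribute at most $\sum_jp_j\le3\Gamma$. The admitted items contribute at most $\mathsf{ALG}$.

*Case 2: The policy closes.* If layer 1 was swept, then $\Gamma\ge P\beta_1\ge\theta C$. Otherwise a block of the last layer was earned, and its mass is at least $2\theta C$. No feasible solution has value above $\theta C$.

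In both cases,

$$\mathsf{OPT}\le\mathsf{ALG}+3\Gamma.\tag{8}$$

Together with (7), this gives $\mathsf{CR}\le1+6Q=O(\Psi(k))$. Finally, either $k=m$, in which case $\Psi(k)=\lambda\le\Psi(s)$, or $k\ge s/100$, in which case $\Psi(k)\le100\,\Psi(s)$. ∎

## 4 EXTENSIONS TO BOUNDED MEMORY AND THE FRACTIONAL MODEL

Theorem 2 counts the bits that determine the admission rule. LayerRP also keeps $O(s)$ real counters, one per active block. These can be shortened by probabilistic counting, in the spirit of Morris [6].

Fix $\delta\in(0,1/2]$ and let $g=\lceil2\ln(m/\delta)\rceil$. The policy LayerRP-M uses integer counters. For each admitted item $i$, it draws a fresh uniform $\xi_i\in[0,1)$. If Step 2 of Algorithm 1 would add a total of $y$ to a counter in layer $t$, it adds $\lfloor gQy/\beta_t+\xi_i\rfloor$ instead. A block is earned when its counter reaches $g$.

**Theorem 3.** *Under the assumptions of Theorem 2, and with the same $k$, LayerRP-M keeps $O(s\log\log(2m/\delta))$ bits between arrivals and has $\mathsf{CR}=O(\Psi(s))$. On each instance, with probability at least $1-\delta$, every item that it approves fits.*

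Theorem 1 applies to all algorithms with bounded memory. Taking $\delta=1/2$, the trade-off for memory is therefore determined up to a factor $O(\log\log(4m))$ in the number of bits.

In the *fractional model*, a rule proposes a fraction in $[0,1]$. The knapsack admits that fraction or the largest fraction that fits, whichever is smaller. The benchmark is the fractional optimum.

**Theorem 4.** *Theorems 1 and 2 hold in the fractional model, each under its stated assumptions.*

Both theorems are proved in Appendix C.

## 5 RELATED WORK

The closest work is that of Yang et al. [1], whose lower bound is the term $r=1$ of (1). Sun et al. [7] extend threshold policies to items with departures. Exponential prices for online packing go back to Awerbuch, Azar and Plotkin [8], and our profit analysis is an instance of the primal–dual method [9]. These works place no limit on the state. To our knowledge, a trade-off between total state size and competitive ratio has not previously been established for OMdKP.

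Our model comes from Alon, Gurel-Gurevich and Lubetzky [2] and from Benjamini and Makarychev [3]. They study balls that must each be placed in one of several uniformly random bins, and they bound collisions and maximum load. We borrow their method of making a failure probability small enough for a union bound over all states. They also save memory by grouping bins, and [2] keeps blocks at varying resolutions. Hierarchies of intervals are likewise familiar from data summaries such as the q-digest [10].

Admission control differs from these allocation problems because the policy may decline almost everything. A lower bound must therefore handle rules that approve only a polynomially small fraction of the items, which is the purpose of Lemma 2. It must also neutralize the capacity check. For this we use geometrically growing perturbations, a device that Naori and Raz [11] use to force conflicts between large items.

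Memory limits have also been studied in online learning. Peng and Zhang [12] obtain sublinear regret with memory sublinear in the number of experts. For OMdKP with equal capacities, Theorem 1 shows that a polynomial saving in memory forces a polynomial competitive ratio.

## 6 CONCLUSION

For small items and at least $50s_0$ bits of state, we determined the optimal competitive ratio of OMdKP up to a constant factor, for every capacity vector. The state of the exponential reservation policy can be compressed to $O(s^*+s_0)$ bits. Further compression within this range costs a proportional factor, whatever the encoding and even with randomization.

Two questions remain open. We do not know whether the $\log\log m$ factor in Theorem 3 is necessary. Also, the perturbations that neutralize the capacity check are exponentially small in the input length. It would be interesting to know whether the check becomes useful when weights have only logarithmically many bits.

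## A PROOF OF LEMMA 2

We build a pattern one coordinate at a time. At each step, a hot coordinate is likely to preserve a constant fraction of the conditional mean of $f$, unless $f$ is concentrated on few choices. Since $f\le1$ and $\mu(f)$ is not too small, concentration cannot account for nearly all the steps.

For a prefix $y\in V_1\times\dots\times V_{l-1}$, let $F(y)$ be the mean of $f$ over uniform completions of $y$. On full patterns, let $F=f$. For $l\le d$, put

$$A_y=\{j\in V_l: F(yj)\ge F(y)/2\}.$$

Given $H$, classify the prefix $y$ as follows.

- It is *narrow* if $|A_y|<M/16$.
- It is a *hit* if it is not narrow and at least $\kappa/32$ entries of $H_l$ lie in $A_y$.
- It is a *miss* otherwise.

Define a random walk that starts at the empty prefix. At a hit it appends a uniform entry $j$ of $H_l$. At any other prefix it appends a uniform $j\in V_l$. Let $x$ be the final pattern, and let $N_{\rm nar},N_{\rm hit},N_{\rm miss}$ count the steps of each type.

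**One step.** Fix $H$. We claim that

$$\mathbb E_j[F(yj)^2]\ge\begin{cases}4F(y)^2,& y\text{ is narrow},\\ 2^{-7}F(y)^2,& y\text{ is a hit},\\ F(y)^2,& y\text{ is a miss.}\end{cases}$$

For uniform $j$, the elements outside $A_y$ contribute at most $F(y)/2$ to the mean $F(y)$. If $y$ is narrow, Cauchy–Schwarz therefore gives

$$F(y)^2/4\le\big(\mathbb E_j[F(yj)\mathbf 1_{j\in A_y}]\big)^2\le\mathbb E_j[F(yj)^2]/16.$$

At a hit, $F(yj)\ge F(y)/2$ with probability at least $1/32$. At a miss, the claim is Jensen's inequality.

Applying the claim to all $d$ steps yields

$$\mathbb E\big[f(x)^2\,2^{\,7N_{\rm hit}-2N_{\rm nar}}\,\big|\,H\big]\ge\mu(f)^2\ge4\cdot2^{-d}.\tag{9}$$

**Splitting the expectation.** Let $\pi(H)=\Pr[N_{\rm miss}\ge d/8\mid H]$. The following three events cover all walks.

1. If $N_{\rm hit}<d/16$ and $N_{\rm miss}<d/8$, the exponent in (9) equals $9N_{\rm hit}+2N_{\rm miss}-2d<-d$. These walks contribute at most $2^{-d}$.
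2. The walks with $N_{\rm miss}\ge d/8$ contribute at most $2^{7d}\pi(H)$.
3. The walks with $N_{\rm hit}\ge d/16$ contribute at most $2^{8d}\nu_H(f)$.

To justify the third bound, note that $H$ and $x$ determine the set $J(x)$ of hit steps. When $|J(x)|\ge d/16$, the probability that the walk produces $x$ equals the probability that a decoy equals $x$ given $J=J(x)$. A decoy chooses this set with probability at least $2^{-d}$. The walk probability is thus at most $2^d$ times the decoy probability, and the integrand in (9) is at most $2^{7d}f(x)$.

If $\pi(H)\le2^{-8d}$, then (9) gives $2^{8d}\nu_H(f)\ge2\cdot2^{-d}$, that is, $\nu_H(f)\ge2\gamma$.

**Misses are rare.** Generate $H$ together with the walk, revealing $H_l$ only at step $l$. The list $H_l$ is independent of everything revealed earlier. If the current prefix is not narrow, the number of entries of $H_l$ in $A_y$ is binomial with mean at least $\kappa/16$. By a Chernoff bound, each step is a miss with conditional probability at most $e^{-\kappa/128}$.

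A union bound over the sets of at least $d/8$ steps gives $\mathbb E[\pi(H)]\le2^de^{-\kappa d/1024}$. By Markov's inequality and the choice of $\kappa$,

$$\Pr[\pi(H)>2^{-8d}]\le2^{9d}e^{-(10d+s)}\le2^{-s-d}.\qquad∎$$

## B PROOF OF LEMMA 3

The definition $R=\Psi(k)$ gives

$$R\ge\lambda,\qquad Rk\ge m,\qquad 2\theta C\,2^{-Rk/r}\le S_r\quad\text{for all } r\in[m].\tag{10}$$

In particular, $t_c\ge1$ for every $c$.

*Part 1.* Since $\log k\le\log m\le\lambda-1$, the number of layers is $T+\lceil\log k\rceil+1\le2\lambda+2\le3\lambda$.

For $t\ge1$, the set $G_c$ has at most $1+2k\min\{\sqrt{t/t_c},\sqrt{t_c/t}\}$ blocks. The numbers $t_c$ form a geometric sequence with ratio $1/2$, so these minima sum to at most $2/(1-2^{-1/2})<7$. The layer therefore has at most $P$ blocks.

*Part 2.* For $t\ge1$, the minimum that defines the number of blocks changes by a factor of at most $\sqrt2$ between $t$ and $t+1$. After rounding up to a power of two, it changes by a factor of at most 2. For $t\le0$ the claim holds by definition. The second statement follows because both partitions of $G_c$ are dyadic.

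*Part 3.* We split the sum into three ranges.

For $t>t_c$, apply (10) with $r=2^c\le j$, and use $S_r\le rC_j$:

$$\sum_{t>t_c}\frac{\beta_t}{C_j}\le\frac{2\cdot2\theta C\,2^{-t_c}}{kC_j}\le\frac{2S_r}{kC_j}\le\frac{2r}{k}\le2R.$$

For $1\le t\le t_c$, the definition gives $b_{t,c}\le\max\{1,\,R/\sqrt{t\,t_c}\}$. The terms $R/\sqrt{t\,t_c}$ sum to at most $2R$.

In particular $b_{1,c}\le R$. For $t\le0$ we thus have $b_{t,c}\le\max\{1,\,2^{t-1}R\}$, and the terms $2^{t-1}R$ sum to at most $R$.

The ones in these maxima add at most $3\lambda\le3R$. The total is at most $8R$. ∎

## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 3

*Memory.* An active block stays active until it is marked, and its counter is not needed afterwards. It therefore suffices to store the marks and at most $3P$ counters with values in $\{0,\dots,g-1\}$. The marks determine which blocks are active. This takes $O(s\log g)$ bits.

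*Loads.* Fix a dimension $j$. If item $i$ is admitted while the active block of $j$ lies in layer $t$, define

$$\tilde a_i=\frac{\chi_{t,j}}{g}\left\lfloor\frac{g\,a_{i,j}}{\chi_{t,j}}+\xi_i\right\rfloor .$$

By (5), the counter of that block grows by at least $g\tilde a_i/\chi_{t,j}$. Over the period in which the block is active for $j$, all terms $\tilde a_i$ except the last sum to at most $(g-1)\chi_{t,j}/g$. The last term is at most $\varepsilon+\chi_{t,j}/g$. By (6), we always have $\sum_i\tilde a_i\le1/4$.

For $y\ge0$, $\zeta\in[0,1]$ and uniform $\xi\in[0,1)$,

$$\mathbb E\,e^{-\zeta\lfloor y+\xi\rfloor}=e^{-\zeta\lfloor y\rfloor}\Big(1-(y-\lfloor y\rfloor)(1-e^{-\zeta})\Big)\le e^{-\zeta y/2}.$$

Apply this with $\zeta=4\chi_{t,j}\le1$ and $y=ga_{i,j}/\chi_{t,j}$. Since $\xi_i$ is drawn after the admission decision, the process

$$\exp\Big(4g\sum_{i\text{ admitted so far}}\big(a_{i,j}/2-\tilde a_i\big)\Big)$$

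is a supermartingale that starts at 1. If the final load of $j$ is at least $3/4$, its final value is at least $e^{g/2}\ge m/\delta$. By Markov's inequality and a union bound over $j$, with probability at least $1-\delta$ all loads stay below $3/4$. On that event every approved item fits.

*Profit.* On the same event, the proof of (8) applies unchanged. The counter increments are unbiased, so (7) becomes $\mathbb E[\Gamma]\le2Q\,\mathbb E[\mathsf{ALG}]$. Therefore

$$\tfrac12\,\mathsf{OPT}\le\mathbb E[\mathsf{ALG}+3\Gamma]\le(1+6Q)\,\mathbb E[\mathsf{ALG}].\qquad∎$$

### C.2 Proof of Theorem 4

Inequality (8) holds for the fractional optimum, which proves the upper bound.

For the lower bound, replace numbers of admitted items by sums of admitted fractions. Lemma 1, Step 1, the construction and the estimate of the optimum are unchanged. Only Step 5 needs a modification.

Call a round live if no dimension is full when it starts. Every item has positive weight in every dimension that the input uses. Hence nothing is admitted outside the live rounds, and only the last live round can have its proposal reduced.

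An item has normalized weight at least $1/(2B)$ in each dimension of its pattern. The admitted fractions of decoys therefore sum to at most $32\kappa B$. The fractions proposed for decoys in live rounds sum to at most $32\kappa B+1$.

Lemma 2 allows rules with values in $[0,1]$, so (3) applies to the proposals. Summing it over the live rounds bounds the expected total admitted amount by

$$2(32\kappa B+1)+B\le67\kappa B.$$

Lemma 1 with $Y=67\kappa B$ again yields (2). ∎
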